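# Necessary Optimality Criteria over a Subfield of the Real Numbers

Claude

*Autonomous unpublished manuscript*

We consider minimization over those solutions of a system of polynomial equations whose coordinates lie in a subfield $F$ of the real numbers, the coefficients of the equations being in $F$ as well. The Fritz John theorem holds for all such problems if and only if $F$ is large in the sense of Pop. For polynomial objectives over $F$ and equality constraints with independent gradients, we then characterize the fields over which the necessary criterion of a given order is valid. The criteria of orders one to four are valid over the same fields. Every later criterion is valid over strictly fewer fields than the one before it.

## 1. Introduction

A necessary criterion for optimality depends on a supply of feasible points near the point being tested. For equality constraints these points usually come from the implicit function theorem. We ask what remains when the variables are confined to a subfield of the real numbers.

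Consider the problem of minimizing $f(x)$ subject to $x\in X$, $g(x)\in\operatorname{Cl}C$ and $h(x)=0$, where $C$ is an open convex cone. Bazaraa and Goode [1] gave Fritz John conditions for it in terms of the cone of interior directions of $X$. They showed that the cone of tangents cannot be used instead, by taking $X=\mathbb Q^2$ and $h(x)=x_2-\sqrt2\,x_1$. In this example a coefficient lies outside the field to which the variables belong. Suppose that $X=F^n$ and that $h$ is a polynomial map with coefficients in $F$. For which fields $F$ is the sharper theorem true?

It is still false for $\mathbb Q$, since $x_1^4+x_2^4=1$ has only four rational solutions. It is true for the real algebraic numbers, over which polynomial equations obey the implicit function theorem. It is also true for the totally real algebraic numbers, over which they do not: a totally real number close to $1$ may have a negative conjugate, and then has no totally real square root.

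The later multiplier rules known to us do not decide the question. The method of tents [2] needs continuous maps into $X$, while $F^n$ is totally disconnected when $F\ne\mathbb R$. Normal cone rules such as [3] assume that $X$ is closed, and [4] treats inequality constraints. Bienstock, Del Pia and Hildebrand [5] study the existence and size of rational solutions of polynomial programs.

In Section 2 we state the answer. The sharper theorem holds exactly over the *large* fields of Pop [6]. The main step is close to a result of Johnson, Tran, Walsberg and Ye [7], who show that the étale-open topology refines every order topology and is nondiscrete exactly for large fields. Section 3 gives a direct proof.

Our principal results concern criteria of higher order, for polynomial data and regular equality constraints. We show in Section 4 that largeness also gives the criteria of orders two, three and four. The criterion of order $r\ge4$ is equivalent to an approximation property of $F$ with exponent $(r-2)/2$. In Section 5 we construct fields with any prescribed best exponent. It follows, for example, that over a suitable large field the point $(0,0,1,1)$ is a strict local solution of

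$$\text{minimize } (x_2^2-2x_1^2)^2-x_1^5\quad\text{subject to}\quad x_1^4+x_3^4=1,\quad x_2^4+x_4^4=1, \tag{1}$$

although it violates the criterion of order five. We have not found these results, or the exponent, in the literature.

## 2. The Main Results

Let $E_n$ denote $n$-dimensional Euclidean space. As in [1], $\nabla h(\bar x)$ is the $n\times k$ matrix of gradients of $h:E_n\to E_k$, and $C^*=\{u:u^tc\le0\text{ for all }c\in C\}$. The cone of tangents $T(S,\bar x)$ consists of the vectors $\xi$ for which $S$ contains a sequence $\bar x+t_\nu\xi+o(t_\nu)$ with $t_\nu\downarrow0$.

Throughout, $F$ is a subfield of $\mathbb R$. A set is *semialgebraic over $F$* if it is a finite Boolean combination of sets defined by polynomial inequalities with coefficients in $F$. By the Tarski–Seidenberg theorem, quantifiers over the reals may be used in such a description.

A *regular system over $F$* is a pair $(h,\bar x)$, where $h:E_n\to E_k$ is a polynomial map over $F$, $\bar x\in F^n$, $h(\bar x)=0$, and $\nabla h(\bar x)$ has rank $k$. We write

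$$V=\{x\in E_n:h(x)=0\},\qquad S=V\cap F^n .$$

DEFINITION. $F$ is *large* if $S$ is infinite for every regular system over $F$ with $k=n-1$.

Equivalently, every smooth curve over $F$ with one $F$-point has infinitely many. It suffices to require this for $n=2$, $k=1$; see [6] and [8, Lemma 5.3.1].

Consider the problem

$$P(F):\quad\text{minimize }\{f(x):x\in F^n,\ g(x)\in\operatorname{Cl}C,\ h(x)=0\}.$$

Here $h$ is a polynomial map over $F$ and $C$ is a nonempty open convex cone in $E_m$. The functions $f$ and $g$ are defined on an open subset of $E_n$ and need have no relation to $F$.

THEOREM 1. *The following are equivalent.*

(a) *$F$ is large.*

(b) *$T(S,\bar x)=\{\xi:\nabla^th(\bar x)\,\xi=0\}$ for every regular system over $F$.*

(c) *Whenever $\bar x$ is a local solution of a problem $P(F)$ and $f,g$ are differentiable at $\bar x$, there is a nonzero $(u_0,u,v)\in E_1\times E_m\times E_k$ with*

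$$\nabla f(\bar x)u_0+\nabla g(\bar x)u+\nabla h(\bar x)v=0,\qquad u_0\ge0,\qquad u\in C^*,\qquad u^tg(\bar x)=0 .$$

We add three remarks.

1. Since $T(F^n,\bar x)=E_n$, statement (c) is Theorem 1 of [1] with the cone of tangents in place of the cone of interior directions. The latter cone is empty when $F\ne\mathbb R$.

2. Real closed fields and the field of totally real numbers are large, and so are their algebraic extensions. Finitely generated fields are not. See [6, 8].

3. Largeness makes no reference to the ordering. Hence if (c) holds over $F$, it holds over every subfield of $\mathbb R$ isomorphic to $F$.

We turn to higher orders, and from now on admit equality constraints only. For a regular system and an integer $r\ge1$, consider the condition

$$\liminf_{x\in V\setminus\{\bar x\},\ x\to\bar x}\ \frac{f(x)-f(\bar x)}{\|x-\bar x\|^r}\ \ge\ 0. \tag{$N_r$}$$

It is vacuous if $k=n$. It involves only the derivatives of $f$ at $\bar x$ up to order $r$. Condition $(N_1)$ is the Lagrange multiplier rule, and $(N_2)$ adds that the Hessian of the Lagrangian is positive semidefinite on the tangent space. For unconstrained problems this way of defining the order is used in [9].

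DEFINITION. *The criterion of order $r$ is valid over $F$* if $(N_r)$ holds for every regular system over $F$ and every polynomial $f$ over $F$ that has a local minimum over $S$ at $\bar x$.

The hypothesis concerns only the points of $S$, whereas $(N_r)$ concerns all real solutions. The next definition measures how closely the former follow the latter.

DEFINITION. Let $\kappa\ge1$ be real. $F$ *has contact $\kappa$* if

$$\liminf_{z\in Z,\ z\to\bar x}\ \frac{\operatorname{dist}(z,S)}{\|z-\bar x\|^{\kappa}}=0 \tag{2}$$

for every regular system over $F$ and every set $Z\subset V\setminus\{\bar x\}$ that is semialgebraic over $F$ and has $\bar x$ in its closure.

Contact $\kappa$ implies every smaller contact.

THEOREM 2. *The criterion of order $r$ is valid over $F$ if and only if $F$ has contact*

$$\kappa=\max\{1,(r-2)/2\}.$$

*Moreover, $F$ has contact $1$ if and only if it is large. In particular, each of the criteria of orders $1,2,3,4$ is valid exactly over the large fields.*

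COROLLARY. *$F$ has contact $\kappa$ for all $\kappa$ if and only if, for all regular systems and polynomials $f$ over $F$, a local minimum of $f$ over $S$ at $\bar x$ is a local minimum over $V$.*

*Proof.* A local minimum over $V$ satisfies every $(N_r)$. If $\bar x$ is not a local minimum over $V$, the curve selection lemma gives an analytic arc $x(t)$ in $V$ with $x(0)=\bar x$ and $f(x(t))<f(\bar x)$ for $t>0$. Then $f(x(t))-f(\bar x)\le-ct^r$ for some $r$, some $c>0$ and all small $t>0$, so $(N_r)$ fails. Now apply Theorem 2. ∎

The totally real numbers have this property, because by Moret-Bailly's theorem [10] the set $S$ is then dense in $V$ near $\bar x$. We shall see that such density is not necessary.

## 3. Proof of Theorem 1

Let $(h,\bar x)$ be a regular system and put $p=n-k$. After a translation and a permutation of the variables, we may assume that $\bar x=0$, that $x=(y,w)\in E_p\times E_k$, and that the Jacobian matrix $h_w(0)$ is nonsingular. Near $0$ the set $V$ is then the image of the *chart*

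$$\psi(y)=(y,e(y)).$$

The function $e$ is analytic, and its Taylor coefficients at $0$ lie in $F$. Its graph over a small ball of rational radius is semialgebraic over $F$. However, $y\in F^p$ does not imply $e(y)\in F^k$.

LEMMA 1. *Let $F$ be large and $\xi\in F^p$. There are arbitrarily small $t>0$ with $\psi(t\xi)\in S$.*

*Proof.* For a small rational $\epsilon>0$ consider the following equations in $(t,w,w',s)$:

$$h(t\xi,w)=0,\qquad h(-t\xi,w')=0,\qquad t^2+\|w\|^2+\|w'\|^2+s^2=\epsilon^2 .$$

At the solution $(0,0,0,\epsilon)$ the Jacobian with respect to $(w,w',s)$ is nonsingular. There is one more variable than there are equations, so there are infinitely many solutions over $F$.

The last equation makes every solution small. Hence $w=e(t\xi)$ and $w'=e(-t\xi)$, and only two solutions have $t=0$. Any other solution gives $0<|t|\le\epsilon$ with both $\psi(t\xi)$ and $\psi(-t\xi)$ in $S$. ∎

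*Proof of Theorem 1.* Assume (a). By Lemma 1, $T(S,0)$ contains $\psi'(0)\xi$ for each $\xi\in F^p$. These vectors are dense in the null space $N$ of $\nabla^th(0)$. Since $T(S,0)$ is closed and contained in $N$, we obtain (b).

Assume (b), and let $\bar x$ be as in (c). If $\nabla h(\bar x)$ has rank less than $k$, take $u_0=0$, $u=0$ and a suitable $v\ne0$. Otherwise we use the separation argument of [1]. Put

$$\alpha=(f-f(\bar x),g),\qquad b=\alpha(\bar x),\qquad \Omega=(-\infty,0)\times C,$$

and let $\Omega_b=\{c-\lambda b:c\in\Omega,\ \lambda\ge0\}$. This is an open convex cone.

Suppose that $\xi\in N$ and $\nabla^t\alpha(\bar x)\xi=c-\lambda b\in\Omega_b$. By (b) there are $x_\nu=\bar x+t_\nu\xi+o(t_\nu)$ in $S$. For large $\nu$,

$$\alpha(x_\nu)=(1-\lambda t_\nu)b+t_\nu(c+o(1))\in\operatorname{Cl}\Omega+\Omega=\Omega ,$$

which contradicts local optimality. So the subspace $\nabla^t\alpha(\bar x)N$ misses $\Omega_b$, and some nonzero $q=(u_0,u)\in\Omega_b^*$ is orthogonal to it. Then $u_0\ge0$ and $u\in C^*$. Also $q^tb=0$, since $\pm b\in\operatorname{Cl}\Omega_b$. Finally $\nabla\alpha(\bar x)q$ is orthogonal to $N$, so it equals $-\nabla h(\bar x)v$ for some $v$. This proves (c). Note that (b) was used only for the given $(h,\bar x)$.

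If (a) fails, there is a regular system with $n=2$, $k=1$ and $S$ finite. Every function has a local minimum over $S$ at $\bar x$. Take a linear $f$ over $F$ with gradient independent of $\nabla h(\bar x)$, and take $g\equiv-1$, $C=(-\infty,0)$. Then (c) fails, and so does the criterion of order one. ∎

## 4. Proof of Theorem 2

We use three lemmas. We also use the Nash curve selection lemma [11, Proposition 8.1.13], applied over the real closed field $R$ of real numbers algebraic over $F$. For $Z$ as in (2), it gives an analytic arc $\gamma(t)$ in $E_p$, with Taylor coefficients in $R$, such that $\gamma(0)=0$ and $\psi(\gamma(t))\in Z$ for small $t>0$.

LEMMA 2. *$F$ has contact $1$ if and only if it is large.*

*Proof.* If $F$ has contact $1$ and $k=n-1$, then (2) with $Z=V\setminus\{0\}$ shows that $0$ is not isolated in $S$. So $F$ is large.

Conversely, let $F$ be large, and let $\xi$ be the limit of $\psi(\gamma(t))/\|\psi(\gamma(t))\|$ as $t\downarrow0$. By Theorem 1, $S$ contains points $t_\nu\xi+o(t_\nu)$. The arc contains points $z_\nu$ of norm $t_\nu$, and these also have the form $t_\nu\xi+o(t_\nu)$. Thus $\operatorname{dist}(z_\nu,S)=o(\|z_\nu\|)$. ∎

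The next lemma accounts for the number four. The null space of a Hessian is defined over $F$, so the familiar elimination of the nondegenerate variables can be carried out over $F$. What is left vanishes to fourth order.

LEMMA 3. *Let $r\ge4$. If $F$ has contact $\kappa=(r-2)/2$, the criterion of order $r$ is valid over $F$.*

*Proof.* By Lemma 2, $F$ is large. Let the polynomial $f$ over $F$ have a local minimum over $S$ at $0$, with $f(0)=0$, and put $\varphi=f\circ\psi$. By Lemma 1, the first nonzero homogeneous term of $\varphi$, if there is one, is nonnegative on $F^p$ and hence on $E_p$. So $\nabla\varphi(0)=0$ and the Hessian at $0$ is positive semidefinite.

The Hessian has entries in $F$. After a linear change of $y$ over $F$, we may write $y=(a,b)$ with $\varphi_{aa}(0)$ positive definite and the other blocks zero. If there are no variables $b$, then $(N_r)$ holds. Otherwise the equation $\varphi_a=0$ defines $a=\beta(b)$ near $0$, with $\beta(0)=0$ and $\beta'(0)=0$. By convexity in $a$,

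$$\varphi(a,b)\ge\chi(b):=\varphi(\beta(b),b) \tag{3}$$

near $0$, and $\chi(b)=O(\|b\|^3)$. If there are no variables $a$, we simply have $\chi=\varphi$.

The map

$$G=\det(h_w)\,\bigl(f_a-f_wh_w^{-1}h_a\bigr)$$

is polynomial over $F$, and $G\circ\psi=(\det h_w\circ\psi)\,\varphi_a$. As $h_w(0)$ and $\varphi_{aa}(0)$ are nonsingular, so is the Jacobian of $(h,G)$ with respect to $(w,a)$ at $0$. Thus $((h,G),0)$ is a regular system over $F$. Its chart is $\psi_1(b)=\psi(\beta(b),b)$, and its set $S_1$ of solutions over $F$ lies in $S$.

Apply Lemma 1 to this system. The first nonzero term of $\chi=f\circ\psi_1$ is nonnegative, so it is not cubic. Therefore $\chi(b)=O(\|b\|^4)$, and for some $M$,

$$\|\nabla^2\chi(b)\|\le M\|b\|^2\quad\text{near }0. \tag{4}$$

Suppose that $(N_r)$ fails. By (3) there are $c>0$ and arbitrarily small $b\ne0$ with $\chi(b)\le-c\|b\|^r$. Fix $\eta\in(0,\frac12)$ with $2M\eta^2<c$, and put $\rho=\eta\|b\|^\kappa$. If $\|\Delta\|\le\rho$ and $\Delta^t\nabla\chi(b)\le0$, then (4) and the equality $2+2\kappa=r$ give

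$$\chi(b+\Delta)\le-c\|b\|^r+2M\|b\|^2\rho^2<0 .$$

This half ball contains a ball of radius $\rho/2$, whose center $b'$ satisfies $\|b\|/2\le\|b'\|\le2\|b\|$.

Choose small positive rationals $\eta_1$ and $\delta$. Let $Z$ be the set of points $\psi_1(b')$ such that $0<\|b'\|<\delta$ and $\chi<0$ on the ball of radius $\eta_1\|b'\|^\kappa$ about $b'$. We have just shown that $0\in\operatorname{Cl}Z$. Since $2\kappa$ is an integer, $Z$ is semialgebraic over $F$.

By (2) there are $z_\nu=\psi_1(b_\nu)\to0$ in $Z$ and $x_\nu\in S_1$ with $\|x_\nu-z_\nu\|=o(\|b_\nu\|^\kappa)$. For large $\nu$ the $b$-coordinate of $x_\nu$ lies in the ball about $b_\nu$, so $f(x_\nu)<0$. This contradicts local minimality. ∎

For the converse we must produce points over $F$ near an arc whose coefficients are only algebraic over $F$. We sum the conjugates of the arc, and choose an objective function that forces all terms but one to be small.

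LEMMA 4. *Let $r\ge5$. If the criterion of order $r$ is valid over $F$, then $F$ has contact $\kappa=(r-2)/2$.*

*Proof.* Let a regular system and a set $Z$ be given. Take the arc $\gamma$ described above and let $\mu$ be its order of vanishing at $0$. Let $\Gamma$ be a Taylor polynomial of $\gamma$ with $\gamma(t)-\Gamma(t)=o(t^{\kappa\mu})$. Its coefficients lie in a finite extension $L_0\subset\mathbb R$ of $F$.

For any finite extension $L\subset\mathbb R$ of $F$, with basis $l_1,\dots,l_d$, and any $F$-embedding $\sigma:L\to\mathbb C$, put

$$\xi_\sigma=\sum_i\xi_i\,\sigma(l_i)\qquad(\xi\in E_d).$$

The map $\xi\mapsto(\xi_\sigma)$ is a real linear isomorphism onto the space of families with $\xi_{\bar\sigma}=\overline{\xi_\sigma}$. Apply this first to $L_0$. Since $F$ is dense in $\mathbb R$, there is a positive $\theta\in L_0$ whose image under every other real $F$-embedding is negative. From now on let $L=L_0(\sqrt\theta)$. Then *every real $F$-embedding of $L$ is the identity on $L_0$.*

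Let $\Gamma^\sigma$ be obtained by applying $\sigma$ to the coefficients of $\Gamma$. The polynomial maps

$$\Phi(\xi)=\sum_\sigma\Gamma^\sigma(\xi_\sigma^2),\qquad \ell(\xi)=\sum_\sigma\xi_\sigma$$

are Galois invariant, so their coefficients lie in $F$. The span of the quadratic forms $\xi_\sigma\xi_\tau$, $\sigma\ne\tau$, is Galois stable, so it has a basis of forms over $F$. Let $Q$ be the sum of their squares, with $Q=0$ if $d=1$. For some constant $c_1$,

$$|\xi_\sigma\xi_\tau|^2\le c_1Q(\xi)\qquad(\sigma\ne\tau). \tag{5}$$

Let $\iota\in E_d$ have $\iota_\sigma=1$ for the identity embedding and $\iota_\sigma=0$ for the others. Then $Q(\iota)=0$ and $\ell(\iota)=1$.

The equations $h(\Phi(\xi),w)=0$ form a regular system over $F$ at the origin. For rational $\epsilon>0$ consider the objective function

$$f(\xi,w)=Q(\xi)-\epsilon\,\ell(\xi)^r .$$

At the real solutions $(s\iota,e(\Phi(s\iota)))$, $s\downarrow0$, it equals $-\epsilon s^r$. So $(N_r)$ fails. By hypothesis, there are solutions $(\xi,w)$ over $F$, arbitrarily near the origin, with $f(\xi,w)<0$. For each of them $\psi(\Phi(\xi))=(\Phi(\xi),w)\in S$.

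Given such a solution, choose $\sigma$ with $|\xi_\sigma|$ greatest and put $t=|\xi_\sigma|^2>0$. Since $Q(\xi)<\epsilon d^rt^{r/2}$, (5) gives

$$|\xi_\tau|^2\le c_2\,\epsilon\,t^\kappa\qquad(\tau\ne\sigma).$$

As $\kappa>1$, we have $|\xi_\tau|<|\xi_\sigma|$ for all $\tau\ne\sigma$ once $t$ is small. Hence $\bar\sigma=\sigma$. It follows that $\xi_\sigma^2=t$ and $\Gamma^\sigma=\Gamma$. Each $\Gamma^\tau$ vanishes to order $\mu$, so

$$\|\Phi(\xi)-\gamma(t)\|\le c_3\,\epsilon^\mu t^{\kappa\mu}+o(t^{\kappa\mu}).$$

The chart is Lipschitz near $0$, and $\|\psi(\gamma(t))\|\ge c_4t^\mu$ with $c_4>0$. The lower limit in (2) is therefore at most $c_5\epsilon^\mu$. None of the constants depends on $\epsilon$, so the lower limit is zero. ∎

*Proof of Theorem 2.* For $r\ge5$ use Lemmas 3 and 4. If $F$ is large, Lemmas 2 and 3 give the criterion of order four, which implies those of lower order. Each criterion implies that of order one. That criterion implies largeness, by the last paragraph of Section 3. Lemma 2 completes the proof. ∎

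## 5. Independence of the Criteria

Theorem 2 leaves open whether a large field must have every contact. We show that the best exponent can be any real number $\kappa\ge1$.

The fields are built by adjoining generic points one at a time. This is a standard method in field arithmetic, used for instance in [12] to keep points off a given curve. Here the curve must acquire infinitely many points, and we have to control where they fall on the real line.

For a field $K$ put

$$Y(K)=\{a\in K:a^4+b^4=1\text{ for some }b\in K\}.$$

By Fermat's theorem, $Y(\mathbb Q)=\{0,1,-1\}$. Let $B$ be the projective closure of the curve $a^4+b^4=1$. It is smooth, has genus three, and has no real point at infinity. We need two classical facts about a smooth, geometrically irreducible variety $\mathcal V$ over a field of characteristic zero.

*Remark 1* (de Franchis; see [13]). There are only finitely many nonconstant rational maps from $\mathcal V$ to a given curve of genus at least two.

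*Remark 2* (Weil; see [14, Theorem 3.1]). A rational map from $\mathcal V$ to an abelian variety is defined everywhere. The same then holds for maps to $B$, which is a closed subvariety of its Jacobian.

THEOREM 3. *For every real $\kappa\ge1$ there is a countable subfield $F$ of $\mathbb R$ that has contact $\kappa$ and no greater contact. There is also a countable subfield that has every contact. In each case $F$ can be chosen so that the closure of $Y(F)$ has measure zero.*

We begin with an elementary estimate.

LEMMA 5. *Let $g_1,\dots,g_J$ be analytic near $0\in E_p$, and let $g_j$ vanish at $0$ to the exact order $m_j\ge1$. There is $c>0$ such that, whenever $\|y^0\|$ and $\rho>0$ are small, the open ball of radius $\rho$ about $y^0$ contains a point at which $|g_j|>c\rho^{m_j}$ for all $j$.*

*Proof.* Choose a unit vector $v$ at which none of the leading forms vanishes. Near $0$, the $m_j$th derivative of $g_j$ in the direction $v$ has modulus at least some $c_0>0$. Put $M=\sum m_j$ and $\delta=\rho/(M+1)$. Consider the points $y^0+i\delta v$ for $0\le i\le M$.

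By the mean value theorem for divided differences, among any $m_j+1$ of these points there is one at which

$$|g_j|\ge c_0\delta^{m_j}/(m_j+1)! .$$

So this inequality fails at no more than $m_j$ of the points. At least one of the $M+1$ points satisfies it for every $j$. ∎

Call a subfield $K$ of $\mathbb R$ *sparse* if it is countable, $\sqrt2\notin K$, and $Y(K)$ is finite. Given $\kappa\ge1$, put $\omega(0)=0$ and $\omega(s)=s^\kappa/(3-\log s)$ for $0<s\le1$. This function is continuous and increasing. We shall preserve the condition

$$|a'-\sqrt2\,a|>\omega(|a|)\qquad\text{for all }a,a'\in Y(K)\text{ not both zero}. \tag{6}$$

The field $\mathbb Q$ is sparse, and it satisfies (6) because $\sqrt2-1>\frac13$.

LEMMA 6. *Let $K$ be sparse, $(h,\bar x)$ a regular system over $K$, and $Z$ a set as in (2), semialgebraic over $K$. Let $\kappa\ge1$ and $0<\epsilon<1$. There is a sparse field $K'\supset K$ such that:*

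(i) *some $z\in Z$ and $x\in V\cap K'^{\,n}$ satisfy $\|z-\bar x\|<\epsilon$ and $\|x-z\|\le\epsilon\|z-\bar x\|^\kappa$;*

(ii) *each element of $Y(K')$ is within $\epsilon$ of an element of $Y(K)$;*

(iii) *if $K$ satisfies (6), so does $K'$.*

*Proof.* Take $\bar x=0$ and a chart $\psi$ with Lipschitz constant $\Lambda\ge1$. The conditions $h=0$, $\det h_w\ne0$ define a smooth variety over $K$ of dimension $p\ge1$. Let $\mathcal V$ be its component through $0$. Having a smooth $K$-point, $\mathcal V$ is geometrically irreducible. So $K$ is algebraically closed in the function field $\mathcal K=K(\mathcal V)$, and $2$ is not a square in $\mathcal K$.

The points of $B$ over $\mathcal K$ are the rational maps from $\mathcal V$ to $B$ over $K$. The constant ones come from $B(K)$, so $Y(\mathcal K)$ is finite by Remark 1. By Remark 2 each of these maps is defined at $0$. Its value there is a $K$-point of $B$, which is real and hence not at infinity. Thus each element of $Y(\mathcal K)$ is a rational function regular at $0$. Composing with $\psi$, we regard it as an analytic function $\phi(y)$ with Taylor coefficients in $K$ and $\phi(0)\in Y(K)$.

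Call $y\in E_p$ *generic* if its coordinates are algebraically independent over $K$. Generic points are dense, since $K$ is countable. If $y$ is small and generic, evaluation at $\psi(y)$ is an isomorphism of $\mathcal K$ onto $K'=K(\psi(y))$. Hence $K'$ is sparse and

$$Y(K')=\{\phi(y):\phi\in Y(\mathcal K)\}.$$

This gives (ii) for all sufficiently small generic $y$.

Consider the finitely many pairs $(\phi,\phi')\ne(0,0)$ in $Y(\mathcal K)$ with $\phi(0)=\phi'(0)=0$. For such a pair let $m$ be the smaller of the two orders of vanishing. Because $\sqrt2\notin K$, no cancellation occurs in degree $m$, and $\phi'-\sqrt2\,\phi$ has order exactly $m$.

Take $z=\psi(y^0)\in Z$ with $s=\|z\|$ small, and put $\rho=\epsilon s^\kappa/\Lambda$. By Lemma 5 and density there is a generic $y$ with $\|y-y^0\|<\rho$ such that, for each of these pairs,

$$|\phi'(y)-\sqrt2\,\phi(y)|>c\,(\epsilon/\Lambda)^m s^{\kappa m}. \tag{7}$$

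The constant $c$ does not depend on $z$. With $x=\psi(y)$ we have (i).

Finally suppose that $K$ satisfies (6). Since $\|y\|\le2s$, each of the above pairs has $|\phi(y)|=O(s^m)$, and so $\omega(|\phi(y)|)=o(s^{\kappa m})$. For small $s$, (7) therefore gives the inequality in (6). For pairs with $(\phi(0),\phi'(0))\ne(0,0)$, that inequality holds at $0$ by hypothesis, and for small $y$ by continuity. This proves (iii). ∎

*Proof of Theorem 3.* Fix $\kappa$. A countable field gives rise to countably many tasks $(h,\bar x,Z,\epsilon)$ with $\epsilon$ rational. Starting from $K_0=\mathbb Q$, apply Lemma 6 repeatedly to obtain $K_0\subset K_1\subset\cdots$. Use a diagonal enumeration, so that every task over every $K_i$ is treated at some later stage. Let $F$ be the union. Every task over $F$ is defined over some $K_i$, so $F$ has contact $\kappa$ by (i). It satisfies (6) by (iii).

Now let $\kappa'>\kappa$. Take the constraints of (1), the point $\bar x=(0,0,1,1)$, and

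$$Z=\{x\in V:x_1>0,\ x_2>0,\ x_2^2=2x_1^2\}.$$

Near $\bar x$ the distance $\|z-\bar x\|$ is comparable to $z_1$ on $Z$. Contact $\kappa'$ would therefore give points $x\in S$ with $x_1\downarrow0$ and $|x_2-\sqrt2\,x_1|=o(x_1^{\kappa'})$. Since $x_1,x_2\in Y(F)$, this contradicts (6).

To obtain a field with every contact, make an integer $\kappa$ part of each task and disregard (iii).

For the last assertion, choose along the way open sets $O_0\supset O_1\supset\cdots$, where $O_i$ contains $Y(K_i)$ and is a finite union of intervals of total length less than $2^{-i}$. By (ii) we can keep $Y(K_{i+1})$ inside $O_i$, if necessary by decreasing $\epsilon$ in the current task. Then $Y(F)\subset O_i$ for every $i$, so its closure has measure zero. ∎

Let $\mathcal L_r$ be the class of subfields of $\mathbb R$ over which the criterion of order $r$ is valid. Theorems 2 and 3 give

$$\{\text{large fields}\}=\mathcal L_1=\mathcal L_2=\mathcal L_3=\mathcal L_4\supsetneq\mathcal L_5\supsetneq\mathcal L_6\supsetneq\cdots .$$

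Each strict inclusion has an explicit witness. Let $r\ge4$, and let $F$ be the field constructed for $\kappa=(r-2)/2$. Under the constraints of (1) take

$$f=(x_2^2-2x_1^2)^2-x_1^{r+1}.$$

Since $Y(F)$ is symmetric, (6) shows that both numbers $|x_2\pm\sqrt2\,x_1|$ are at least $\omega(|x_1|)$ on $S$. One of them is at least $\sqrt2\,|x_1|$. Hence for $x\in S$ with $x_1\ne0$ small,

$$f(x)\ge\frac{2|x_1|^r}{(3-\log|x_1|)^2}-|x_1|^{r+1}>0 .$$

If $x_1=0$, then $f=x_2^4$. So $(0,0,1,1)$ is a strict local minimum over $S$. Yet $f=-x_1^{r+1}$ on the real curve $x_2=\sqrt2\,x_1$, and $(N_{r+1})$ fails. The case $r=4$ is problem (1). A square with an irrational zero, less a small term, is also the device of Dubois's example [15] over a nonarchimedean field.

A simpler form of the construction shows that, for a single constraint, no bound on the degree suffices to test Theorem 1.

THEOREM 4. *For every $d\ge2$ there is a countable subfield $F$ of $\mathbb R$ over which statement (c) of Theorem 1 holds for all problems with one equality constraint of degree at most $d$, but fails for a problem with the constraint $x_1^{d+1}+x_2^{d+1}=1$.*

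*Proof.* A task over $K$ now consists of a rational $\epsilon>0$ and a polynomial $H(t,w)$ over $K$ in two variables, of degree at most $d$, with $H(0)=0$ and $H_w(0)\ne0$. We treat it by adjoining $\psi(t)$ for a small $t\in(0,\epsilon)$ transcendental over $K$.

The new field is the function field of a geometrically irreducible curve of genus at most $(d-1)(d-2)/2$. The curve $x_1^{d+1}+x_2^{d+1}=1$ has the greater genus $d(d-1)/2$. By the Riemann–Hurwitz formula it gains no new points.

Start from $\mathbb Q$, treat all tasks, and let $F$ be the union. Over $F$ this curve has only its rational points. They are finite in number, by Euler's theorem for $d=2$ and Faltings's theorem for $d\ge3$. So (c) fails at $(0,1)$ for $f=x_1$.

On the other hand, let $(h,0)$ be a regular system over $F$ with $k=1$ and $\deg h\le d$. For $\xi\in F^{n-1}$, the polynomial $H(t,w)=h(t\xi,w)$ occurs in tasks with every $\epsilon$. Thus the conclusion of Lemma 1 holds for $h$, and the proof of Theorem 1 gives (b) and (c) for this constraint. ∎

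The fields constructed for Theorem 3 have infinite transcendence degree. We do not know whether the criterion of order five can fail over a large field of real algebraic numbers.
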